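\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\lf}{l_{\mathrm f}}
\newcommand{\lp}{l_{\mathrm p}}
\newcommand{\uf}{u_{\mathrm f}}
\newcommand{\yf}{y_{\mathrm f}}
\newcommand{\ypred}{y^{\mathrm{pred}}}
\newcommand{\bv}{\mathrm{bv}}
\newcommand{\ps}{\mathrm{ps}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Sharp Long-Horizon Error Bounds for Data-Driven Prediction and Robust Control of Non-Explosive Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
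Robust data-driven control needs a guaranteed bound on the error of predictions made from noisy data. We ask how small this bound can be when both the historical experiment and the predictor are chosen freely. We consider linear systems with $m$ inputs, order at most $n$ and no pole outside the unit circle. Initial states are unknown, inputs lie in the unit ball, and the output noise is bounded entrywise by $\delta$. For a horizon $\lf$, let $\lambda=\log(2n\lf)$. We give an experiment of polynomial length and a tractable predictor, using $10n^2\lf$ recent samples, whose error is at most a universal constant times
\[
\delta\sqrt{n\min\{n,\lambda\}\,(1+m/\lambda)}.
\]
No condition on the signal-to-noise ratio, controllability, observability or gain is required. When $\lf\ge\max\{n^2,m\}$, no experiment of polynomial length and no predictor can improve this bound by more than a factor depending only on the degree of the polynomial. For shorter horizons the bound is optimal up to one logarithmic factor. In contrast, the standard Page-matrix predictor has worst-case error of order at least $\delta\sqrt{m\lf/\log T}$ for every open-loop experiment of length $T$. Our bound yields a robust control scheme whose constraint margin, and whose suboptimality gap over Lipschitz costs, have the optimal order in the same long-horizon regime.
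\end{abstract}

\section{Introduction}
A controller designed from measurements can only be certified if the effect of measurement noise on its predictions is bounded. This bound determines how far the constraints must be tightened and how much performance is lost. It is therefore important to know which part of it is forced by the noise, and which part comes from the experiment, the predictor or the analysis.

Many data-driven predictors rest on the fundamental lemma \cite{willems}, which represents trajectories as combinations of the columns of a Hankel or Page matrix \cite{coulsonpage}. Their sensitivity to noise is studied in \cite{berberich,coulsonpe}. For entrywise bounded output noise, Guo, Jiang, Jones and Ferrari-Trecate \cite{guo} derive a prediction error bound that can be evaluated from the noisy data, and they use it in a minmax controller. Their result requires a past window equal to the observability index and a noise level that is small relative to the least singular value of a data matrix. The bound grows with the inverse of this singular value and with the size of the outputs. They leave open how to design historical inputs that make the bound less conservative, and how to reduce the suboptimality gap.

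Subsequent bounds have similar restrictions. The two bounds of \cite{kaviani}, for raw and for rank-truncated data, need a singular value of the data to dominate the noise. The bounds of \cite{jin} involve a quantitative observability constant or its empirical counterpart. Set-membership methods provide data-dependent multi-step bounds \cite{terzi} and conditions for universal inputs \cite{shakouri}. These works do not determine the smallest error achievable over a class of systems of given order.

Limits of this kind were studied in worst-case identification. Estimating a finite impulse response in $\ell_1$ to within a constant multiple of the noise takes exponentially many samples \cite{dahleh,poolla}. The same holds for rational systems whose poles lie in a fixed region \cite{harrison}. These results do not give the optimal error, jointly in the order and the horizon, for experiments of polynomial length and poles that may reach the unit circle. Prediction also involves an unknown recent state, which may excite modes that never appeared in the experiment.

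Unknown modes on the unit circle have been treated in statistics, under random noise. Juditsky and Nemirovski \cite{jn} and Ostrovskii \cite{ostrovskii} recover solutions of an unknown recurrence by fitting a filter to the observations. Learned prefilters are used for marginally stable identification in \cite{simchowitz,bakshi}, with constants that depend on the system. We borrow the idea of fitting a filter from these works.

In this paper, we determine the optimal worst-case prediction error for long horizons. Throughout, the system has $m$ inputs, order at most $n$ and spectral radius at most one. The inputs have norm at most one and the noise entries have magnitude at most $\delta$. For a horizon $\lf$ we set
\begin{equation}\label{eq:Phi}
\lambda:=\log(2n\lf),\qquad \Phi:=\sqrt{n\min\{n,\lambda\}\,(1+m/\lambda)}.
\end{equation}
Thus $\Phi=\sqrt{n(m+\lambda)}$ when $\lambda\le n$, and $\Phi\to n$ as $\lf\to\infty$. The contributions are as follows.
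\begin{itemize}
\item We construct an experiment of polynomial length and a predictor with error $O(\Phi\delta)$, given $10n^2\lf$ recent samples. The constant is universal and the bound holds at every noise level. The predictor requires convex programs of polynomial size and one singular value decomposition per output.
\item For $\lf\ge\max\{n^2,m\}$ we prove a matching lower bound, valid for all predictors and all experiments of polynomial length, including adaptive ones. For the remaining horizons the two bounds differ by at most one logarithmic factor.
\item We show that input design cannot make the predictor of \cite{guo} optimal. For every open-loop experiment of length $T$, its worst-case error is of order at least $\delta\sqrt{m\lf/\log T}$. The optimal error stays bounded as $\lf\to\infty$.
\item We obtain a robust control scheme that needs a constraint margin $O(\Phi\delta)$ and loses $O(\Phi\delta)$ on Lipschitz costs. Both orders are optimal in the long-horizon regime.
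\end{itemize}

Section~\ref{sec:prelim} formulates the problem and states the main theorem. Section~\ref{sec:upper} presents and analyzes the predictor for MISO systems. Section~\ref{sec:lower} contains the lower bounds. MIMO systems and robust control are treated in Section~\ref{sec:ext}.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\rho(A)$ for the spectral radius. The relation $a\lesssim b$ means that $a\le cb$ for a universal constant $c$. The symbol $c_\nu$ denotes a positive constant that depends only on $\nu$. Signals start at time $1$ and are zero before. The variable $z$ is the delay, so a series $f=\sum_{k\ge0}f_kz^k$ acts on a signal by $(fv)_t=\sum_kf_kv_{t-k}$. Coefficients are real scalars or real row vectors. For a polynomial $f$, we denote by $\|f\|_{H^\infty}$ and $\|f\|_{H^1}$ the maximum and the mean of $\|f(z)\|$ on the unit circle. Its derivative is $f'$, and $f^{[\tau]}:=\sum_{k\le\tau}f_kz^k$.

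\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Preliminaries: systems and data}
The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{$*$}
\end{equation}
with $u_t\in\R^m$, $y_t\in\R^p$ and unknown matrices. Its Markov parameters are $G_0=D$ and $G_k=CA^{k-1}B$, and $G:=\sum_kG_kz^k$.

\begin{assumption}\label{ass:sys}
The state dimension is at most a known integer $n\ge1$, and $\rho(A)\le1$.
\end{assumption}

The realization need not be controllable or observable. Jordan blocks on the unit circle are allowed.

Two trajectories are observed. The \emph{historical} trajectory has length $T$ and its input can be designed. The \emph{recent} trajectory is measured for $\lp$ steps. Its next $\lf$ outputs, collected in $\yf$, must be predicted for any future input sequence $\uf$.

\begin{assumption}\label{ass:noise}
All historical, recent and future inputs satisfy $\|u_t\|\le1$. The measurements are $\hat y_t=y_t+w_t$ with $\|w_t\|_\infty\le\delta$. The initial states of both trajectories are unknown and arbitrary.
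\end{assumption}

The $L$-Page matrix of a signal has its consecutive, non-overlapping segments of length $L$ as columns.

\subsection{Problem formulation: the minimax prediction error}
An \emph{experiment} is a deterministic rule that chooses each historical input, possibly using earlier measurements. A \emph{predictor} is any function $\ypred_{\mathrm f}$ of the historical data, the recent data and $\uf$.

\begin{definition}
The minimax prediction error is
\[
\mathcal R(T,\lp):=\inf\,\sup\,\|\yf-\ypred_{\mathrm f}\|_\infty .
\]
The infimum is over experiments of length $T$ and predictors. The supremum is over all plants, initial states, recent and future inputs, and noise sequences allowed by Assumptions~\ref{ass:sys} and~\ref{ass:noise}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $n,m,p,\lf\ge1$, $\delta>0$ and $\nu\ge1$, and let $\Phi$ be given by \eqref{eq:Phi}.
\begin{enumerate}
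\item[(i)] There is a length $T_0\le(2mn\lf)^{24}$, with $T_0\lesssim m\min\{16^m,n\lf\}\,n^6\lf^2$, such that
\[
\mathcal R(T,\lp)\lesssim\Phi\delta\qquad\text{for all }T\ge T_0\text{ and }\lp\ge10n^2\lf .
\]
\item[(ii)] If $\lf\ge\max\{n^2,m\}$ and $T\le(2mn\lf)^\nu$, then $\mathcal R(T,\lp)\ge c_\nu\Phi\delta$ for every $\lp$.
\item[(iii)] For all $\lf$, $\lp$ and $T$,
\[
\mathcal R(T,\lp)\ge\delta\sqrt{\frac{mn}{2\log(4T+4n)}} .
\]
In particular, $\mathcal R(T,\lp)\ge c_\nu\Phi\delta/\log(2mn\lf)$ if $T\le(2mn\lf)^\nu$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Sections~\ref{sec:upper} and~\ref{sec:mimo}, and parts (ii) and (iii) in Section~\ref{sec:lower}.

\begin{remark}
Neither half of Assumption~\ref{ass:sys} can be dropped. Without an order bound, the error is infinite by (iii). For a known scalar plant with $A=a>1$, noise can hide the recent free responses $\pm\delta a^{t-\lp}$, so the error is at least $a^{\lf}\delta$.
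\end{remark}

\subsection{Filters of bounded variation}
Our convex substitute for the order constraint is the norm
\[
\|f\|_{\bv}:=\|f\|_{H^\infty}+\frac1n\|f'\|_{H^1}.
\]
By the product rule,
\begin{equation}\label{eq:alg}
\|\beta f\|_{\bv}\le\|\beta\|_{\bv}\|f\|_{\bv}\qquad\text{for every scalar polynomial }\beta .
\end{equation}
This norm controls the peak gain of a filter. The next lemma is a finite-horizon relative of the comparison between peak and RMS gains in \cite{boyd}.

\begin{lemma}\label{lem:embed}
For $M\ge1$, let $\Lambda:=1+\min\{\pi n,\sqrt{n(1+\log M)}\}$. Every polynomial $f$ with scalar or row coefficients satisfies $\sum_{k<M}\|f_k\|\le\Lambda\|f\|_{\bv}$.
\end{lemma}
\begin{proof}
We have $\|f_0\|\le\|f\|_{H^\infty}$. Parseval's identity gives
\[
\sum_kk\|f_k\|^2=\frac1{2\pi}\int_0^{2\pi}\big\langle e^{i\theta}f'(e^{i\theta}),f(e^{i\theta})\big\rangle\,d\theta\le\|f'\|_{H^1}\|f\|_{H^\infty}\le n\|f\|_{\bv}^2 .
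\]
Hence $\sum_{1\le k<M}\|f_k\|\le\sqrt{n(1+\log M)}\,\|f\|_{\bv}$ by the Cauchy--Schwarz inequality.

For scalar $f$, Hardy's inequality \cite{zygmund} states that $\sum_{k\ge1}|f_k|\le\pi\|f'\|_{H^1}$. For row coefficients, apply it to $f\xi$ with a standard complex Gaussian vector $\xi$ and take expectations. This gives $\sum_{k\ge1}\|f_k\|\le\pi\|f'\|_{H^1}\le\pi n\|f\|_{\bv}$.
\end{proof}

For $h\ge1$, define the compact convex set of real scalar polynomials
\[
\mathcal A_h:=\{\alpha:\ \deg\alpha\le5n^2h,\ \ \alpha\equiv1\ (\mathrm{mod}\ z^h),\ \ \|\alpha\|_{\bv}\le63\}.
\]

\begin{lemma}\label{lem:ann}
Let $A$ be a real matrix of size at most $n$ with $\rho(A)\le1$. There is an $\alpha^\circ\in\mathcal A_h$ with $\|\alpha^\circ\|_{H^\infty}\le3$ such that $\alpha^\circ(z)(I-zA)^{-1}$ is a polynomial of degree less than $5n^2h$.
\end{lemma}

The proof is in Appendix~\ref{app:ann}. For $h=1$, the existence of such a polynomial with bounded $H^\infty$ norm goes back to Hal\'asz \cite{halasz}; see also the one-sided filters in \cite{ostrovskii}. We need in addition a bound on the derivative that does not depend on $h$.

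\section{Data-Driven Prediction with Error Analysis for MISO Systems}\label{sec:upper}
In this section $p=1$. Since the recent initial state is arbitrary, we may discard all but the last $10n^2\lf$ recent samples. We therefore set
\[
K:=5n^2\lf,\qquad \lp:=2K,\qquad M:=\lp+\lf,\qquad L:=2M .
\]

\subsection{The proposed historical experiment}
The experiment consists of sinusoidal bursts. Each burst is repeated with pseudo-random signs, so that its response can be separated from the unknown state.

\emph{Directions.} Let $\kappa:=\min\{m,\lceil\log_{16}(2n\lf)\rceil\}$ and $\bar m:=\lceil m/\kappa\rceil$. Split the input channels into $\bar m$ groups of size at most $\kappa$. Let $\mathcal D$ consist of the vectors $a/\|a\|$, where $a\ne0$ is an integer vector supported on one group with $\|a\|_1\le2\kappa$. Then $|\mathcal D|\le\bar m2^\kappa\binom{3\kappa}{\kappa}\le\bar m16^\kappa$.

If $e$ is a real unit row vector supported on one group, the choice $a_i=\operatorname{sign}(e_i)\lceil\sqrt\kappa|e_i|\rceil$ gives $\|a\|_1\le2\kappa$, $\|a\|\le2\sqrt\kappa$ and $ea\ge\sqrt\kappa$. Treating each group, and the real and imaginary parts, separately, we obtain
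\begin{equation}\label{eq:net}
\|e\|^2\le8\bar m\max_{d\in\mathcal D}|ed|^2\qquad\text{for all }e\in\mathbb C^{1\times m}.
\end{equation}

\emph{Bursts.} Let $\Omega:=\{2\pi j/(8L):0\le j<8L\}$. The set $\mathcal B$ consists of the sequences $b_\tau=d\cos\omega\tau$ and $b_\tau=d\sin\omega\tau$, $0\le\tau<L$, with $d\in\mathcal D$ and $\omega\in\Omega$.

\emph{Signs.} Let $K_1:=5n^2$, and let $N+1$ be the smallest power of two that is at least $4K_1+2$. Let $s$ be a maximal-length $\pm1$ sequence of period $N$. Its autocorrelation, summed over a period, equals $N$ at lag zero and $-1$ at lags $1,\dots,N-1$ \cite{golomb}. Put $J:=2K_1+N\le53n^2$.

For each $b\in\mathcal B$ in turn, we apply the $J$ blocks $s_1b,\dots,s_Jb$. This is a single trajectory with no resets. Its input $L$-Page matrix is a concatenation of rank-one matrices. Since $L\le22n^2\lf$, its length is
\begin{equation}\label{eq:T0}
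T_0=|\mathcal B|JL\le16\cdot53\cdot22^2\,m16^\kappa n^6\lf^2 .
\end{equation}
As $16^\kappa\le\min\{16^m,32n\lf\}$, this length satisfies both bounds in Theorem~\ref{thm:main}(i).

\subsection{The proposed data-driven prediction scheme}
For a polynomial $f$ of degree less than $L$ with coefficients in $\R^{1\times m}$, define
\[
\gamma_{b,\tau}(f):=\sum_{k=0}^\tau f_kb_{\tau-k},\qquad
\|f\|_{\ps}:=\max_{\tau<L}\|f^{[\tau]}\|_{H^\infty},\qquad
\Gamma(f):=(f_{i+j+1})_{0\le i,j<M}.
\]
Thus $\gamma_{b,\tau}(f)$ is the response from rest to the burst $b$, and $\Gamma(f)$ is an $M\times mM$ block Hankel matrix. In these expressions, and in the next subsection, $G$ stands for its truncation $G^{[L-1]}$.

The predictor is Algorithm~\ref{alg:main}. Step 1 is a constrained form of prefiltered least squares \cite{simchowitz,bakshi}. Step 3 exploits the low order through a truncated Hankel matrix, an idea used under Gaussian noise in \cite{lee}. Step 4 learns from the recent data a filter that extrapolates the free response, in the spirit of \cite{jn}.

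\begin{algorithm}[htbp]
\caption{Data-driven prediction for MISO systems}\label{alg:main}
\begin{enumerate}
\item For each $b\in\mathcal B$ and $0\le\tau<L$, let $\hat\zeta_j$ be the measurement at offset $\tau$ in the block $s_jb$. Over real scalar polynomials $a,q$ of degree at most $K_1$, solve
\begin{equation}\label{eq:ls}
\min\ \sum_{j=K_1+1}^J(a\hat\zeta-qs)_j^2\qquad\text{s.t.}\quad a_0=1,\ \ \|a\|_{H^\infty}\le3 .
\end{equation}
Let $\hat\gamma_{b,\tau}$ be the coefficient $q_0$ of a minimizer.
\item Let $\widetilde G$ minimize $\max_{b,\tau}|\gamma_{b,\tau}(f)-\hat\gamma_{b,\tau}|$ over $\deg f<L$.
\item Let $\Gamma_n$ be a rank-$n$ truncated singular value decomposition of $\Gamma(\widetilde G)$. Let $\widehat G$ minimize
\begin{equation}\label{eq:den}
\|f-\widetilde G\|_{\ps}+\tfrac1n\|\Gamma(f)-\Gamma_n\|_*\qquad\text{over }\deg f<L .
\end{equation}
\item For the recent trajectory $(u,\hat y)$, put $r_t:=\hat y_t-(\widehat Gu)_t$ for $t\le\lp$. For each $\lp<t\le M$, choose
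\begin{equation}\label{eq:minmax}
\hat\alpha\in\operatorname*{argmin}_{\alpha\in\mathcal A_{\lf}}\ \max_{\beta\in\mathcal A_{\lf}}\ \big|\big((1-\beta)\alpha r\big)_t\big|
\end{equation}
and return $\ypred_t:=((1-\hat\alpha)r)_t+(\widehat Gu)_t$.
\end{enumerate}
\end{algorithm}

The polynomials $1-\beta$ and $1-\hat\alpha$ are divisible by $z^{\lf}$. Step 4 therefore uses $r$ only at times up to $\lp$. In particular $\hat\alpha$ does not depend on $\uf$, and the prediction is affine in $\uf$. The algorithm uses neither $\delta$ nor the observability index.

\subsection{Error analysis}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:sys} and~\ref{ass:noise}, the experiment above and Algorithm~\ref{alg:main} satisfy
\[
\|\yf-\ypred_{\mathrm f}\|_\infty\le\varepsilon:=2^{13}\Lambda\big(1+5120\sqrt{\bar m}\big)\delta\lesssim\Phi\delta ,
\]
where $\Lambda$ is defined in Lemma~\ref{lem:embed}.
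\end{theorem}

We first show that Step 1 recovers the responses from rest, although the plant is never at rest. The proof is in Appendix~\ref{app:reset}.

\begin{lemma}\label{lem:reset}
For all $b\in\mathcal B$ and $0\le\tau<L$, we have $|\hat\gamma_{b,\tau}-\gamma_{b,\tau}(G)|\le32\delta$.
\end{lemma}

Next, the model error is small in the norm $\|\cdot\|_{\bv}$, however large $G$ is. The last step of the proof is a finite version of the link between nuclear Hankel operators and the smoothness of their symbols \cite{peller}.

\begin{lemma}\label{lem:den}
Let $\eta:=512\sqrt{\bar m}\,\delta$. There is a polynomial $E$ with $E\equiv G-\widehat G\ (\mathrm{mod}\ z^M)$ and $\|E\|_{\bv}\le10\eta$.
\end{lemma}
\begin{proof}
Put $f:=\widetilde G-G$. By Lemma~\ref{lem:reset} and Step 2, $|\gamma_{b,\tau}(f)|\le64\delta$ for all $b$ and $\tau$. Combining the cosine and the sine burst gives
\[
|f^{[\tau]}(e^{-i\omega})d|\le64\sqrt2\,\delta\qquad(\omega\in\Omega,\ d\in\mathcal D).
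\]
Every angle is within $\pi/(8L)$ of $\Omega$. By Bernstein's inequality, the maximum modulus of a polynomial of degree less than $L$ on the circle is at most twice its maximum on this grid. With \eqref{eq:net}, we obtain $\|f\|_{\ps}\le\eta$.

After reversing its block columns, $\Gamma(f)$ is a submatrix of the operator of convolution with $f$. Hence $\|\Gamma(f)\|\le\|f\|_{H^\infty}\le\eta$. Since $\Gamma(G)$ has rank at most $n$, the Eckart--Young theorem gives $\|\Gamma(\widetilde G)-\Gamma_n\|\le\eta$. The matrix $\Gamma(G)-\Gamma_n$ thus has norm at most $2\eta$ and rank at most $2n$, so its nuclear norm is at most $4n\eta$. The objective \eqref{eq:den} is therefore at most $5\eta$ at $G$, and hence also at $\widehat G$. For $e:=G-\widehat G$, the triangle inequality yields
\begin{equation}\label{eq:e}
\|e\|_{\ps}+\tfrac1n\|\Gamma(e)\|_*\le10\eta .
\end{equation}

Let $\chi_k:=1$ for $k\le M$ and $\chi_k:=(2M-k)/k$ for $M\le k\le2M$. Define $E:=\sum_{k<L}\chi_ke_kz^k$. The weights $\chi_k$ decrease from $1$ to $0$, so $E=\sum_{\tau<L}(\chi_\tau-\chi_{\tau+1})e^{[\tau]}$ is a convex combination of partial sums. Therefore $\|E\|_{H^\infty}\le\|e\|_{\ps}$. Moreover,
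\[
E'(z)=\sum_{k=1}^{L-1}\min\{k,2M-k\}\,e_kz^{k-1}=\sum_{0\le i,j<M}e_{i+j+1}z^{i+j}.
\]
A singular value decomposition of $\Gamma(e)$ turns the last sum into $\sum_l\sigma_la_l(z)b_l(z)$. Here $a_l$ is a scalar polynomial, $b_l$ is a row polynomial, and both have mean square one on the circle. By the Cauchy--Schwarz inequality, $\|E'\|_{H^1}\le\sum_l\sigma_l=\|\Gamma(e)\|_*$. The claim follows from \eqref{eq:e}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $y^0_t:=CA^{t-1}x_1$ be the free response of the recent trajectory. Put $w_t:=0$ for $t>\lp$, and let $v:=w+Eu$. By Lemma~\ref{lem:den},
\[
r_t=y^0_t+v_t\quad(t\le\lp),\qquad y_t-(\widehat Gu)_t=y^0_t+v_t\quad(\lp<t\le M).
\]
For any scalar polynomial $\psi$ and any $t\le M$, Lemma~\ref{lem:embed} and \eqref{eq:alg} give
\begin{equation}\label{eq:v}
|(\psi v)_t|\le\delta\sum_{k<M}|\psi_k|+\sum_{k<M}\|(\psi E)_k\|\le\varepsilon_1\|\psi\|_{\bv},\qquad\varepsilon_1:=\Lambda(\delta+10\eta).
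\end{equation}

Fix $\lp<t\le M$. The prediction error equals
\begin{equation}\label{eq:err}
y_t-\ypred_t=(\hat\alpha y^0)_t+(\hat\alpha v)_t ,
\end{equation}
and the second term is at most $63\varepsilon_1$ in magnitude.

Let $\alpha^\circ\in\mathcal A_{\lf}$ be given by Lemma~\ref{lem:ann}. The generating function of $y^0$ is $zC(I-zA)^{-1}x_1$, so $\alpha^\circ y^0$ vanishes after time $K$. Since $t>2K$,
\begin{equation}\label{eq:kill}
(\psi\alpha^\circ y^0)_t=0\qquad\text{whenever }\deg\psi\le K .
\end{equation}
Taking $\psi=\hat\alpha$, we find
\[
(\hat\alpha y^0)_t=((1-\alpha^\circ)\hat\alpha y^0)_t=((1-\alpha^\circ)\hat\alpha r)_t-((1-\alpha^\circ)\hat\alpha v)_t .
\]
By \eqref{eq:alg} and \eqref{eq:v}, the last term is at most $64\cdot63\,\varepsilon_1$ in magnitude. For the preceding term, we use the optimality of $\hat\alpha$ in \eqref{eq:minmax} and then \eqref{eq:kill} with $\psi=1-\beta$:
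\[
|((1-\alpha^\circ)\hat\alpha r)_t|\le\max_{\beta\in\mathcal A_{\lf}}|((1-\beta)\alpha^\circ r)_t|=\max_{\beta\in\mathcal A_{\lf}}|((1-\beta)\alpha^\circ v)_t|\le64\cdot63\,\varepsilon_1 .
\]
Thus \eqref{eq:err} is at most $(63+2\cdot64\cdot63)\varepsilon_1\le2^{13}\varepsilon_1=\varepsilon$ in magnitude.

Finally, $M\le11n^2\lf$ implies $\Lambda\lesssim\sqrt{n\min\{n,\lambda\}}$, and the choice of $\kappa$ implies $\bar m\lesssim1+m/\lambda$. Hence $\varepsilon\lesssim\Phi\delta$.
\end{proof}

The submultiplicativity \eqref{eq:alg} is what makes the bound sharp. The error passes through two filters and the model error, but the factor $\Lambda$ is paid only once. Multiplying their three $\ell_1$ norms would give $\Lambda^3$.

\begin{remark}\label{rem:comp}
All programs in Algorithm~\ref{alg:main} are convex, and they can be made finite-dimensional conic programs. For a polynomial of degree at most $k\ge1$, the maximum and the mean of the modulus over $13k$ equispaced points are within a factor two of the $H^\infty$ and $H^1$ norms. This follows from Bernstein's inequality in $L^\infty$ and $L^1$ \cite{zygmund}. The proofs use only that each set of filters contains $\alpha^\circ$ and is bounded by a universal constant. Sampling the norms, and doubling the bound $63$, therefore changes only the constant in Theorem~\ref{thm:upper}. Then \eqref{eq:ls} is a second-order cone program, Step 2 is a linear program, and \eqref{eq:den} is a semidefinite program. Dualizing the inner maximum turns \eqref{eq:minmax} into a second-order cone program. Their number and sizes are polynomial in $n$, $m$ and $\lf$.
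\end{remark}

\section{Lower Bounds on the Prediction Error}\label{sec:lower}
It suffices to use one output and to set any others to zero. We repeatedly use Hoeffding's inequality in the following form. For any $Q$ vectors $a_i$ with $\|a_i\|\le R$, there is a sign vector $\sigma$ such that
\begin{equation}\label{eq:hoef}
|\sigma^\top a_i|\le R\sqrt{2\log(4Q)}\qquad(i=1,\dots,Q).
\end{equation}

\subsection{Bounds for all experiments and predictors}
Given an experiment, let $\bar u$ be the input that it generates when all measurements are zero. Call a plant \emph{hidden} if $|(G\bar u)_t|\le\delta$ for $t\le T$. If a hidden plant starts from rest, the noise can cancel its output at every step. The plants $G$ and $-G$ then produce the same historical data, also under an adaptive experiment.

\begin{lemma}\label{lem:hidden}
Let $\lf\ge\max\{n^2,m\}$ and $T\le(2mn\lf)^\nu$. For every experiment there is a hidden, asymptotically stable plant of order at most $n$ with $\sum_{k<\lf}\|G_k\|\ge c_\nu\Phi\delta$.
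\end{lemma}

The proof is in Appendix~\ref{app:hidden}. It spreads random resonances over about $\min\{n,\lambda\}$ time scales. Their peak gains add up across the scales, while a polynomial number of tests can align with only a bounded number of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take the plants $\pm G$ from Lemma~\ref{lem:hidden}. Let the recent initial state, past inputs and noise be zero. Choose $u_{\lp+\lf-k}=G_k^\top/\|G_k\|$ for $k<\lf$, with value zero if $G_k=0$. The predictor receives the same arguments for both plants, while their final outputs are $\pm\sum_{k<\lf}\|G_k\|$.
\end{proof}

Part (iii) uses random impulse responses, as in \cite{dahleh,poolla}. It is proved in Appendix~\ref{app:short}.

\subsection{Bounds for Page-matrix predictors}
Let $U_{\mathrm f}$ and $\widehat Y_{\mathrm f}$ be the last $\lf$ block rows of the input and measured output $(\lp+\lf)$-Page matrices. These have $l_{\mathrm h}\le T$ columns. The predictor of \cite{guo} returns $\widehat Y_{\mathrm f}g$, where $g$ is computed without using $\widehat Y_{\mathrm f}$. Under the assumptions of that paper, $U_{\mathrm f}g=\uf$.

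\begin{proposition}\label{prop:page}
Fix any plant and any open-loop historical input with $\|u_t\|\le1$. Consider a predictor $\widehat Y_{\mathrm f}g$ in which $g$ does not depend on $\widehat Y_{\mathrm f}$ and satisfies $U_{\mathrm f}g=\uf$ for every admissible $\uf$. Its worst-case error is at least
\[
\delta\sqrt{\frac{m\lf}{2\log(4l_{\mathrm h})}} .
\]
\end{proposition}
\begin{proof}
The columns of $U_{\mathrm f}$ have norm at most $\sqrt{\lf}$. By \eqref{eq:hoef}, some $\sigma\in\{\pm1\}^{m\lf}$ satisfies $\|U_{\mathrm f}^\top\sigma\|_\infty\le\sqrt{2\lf\log(4l_{\mathrm h})}$. For the admissible input $\uf=\sigma/\sqrt m$, we obtain
\[
\sqrt m\,\lf=\sigma^\top U_{\mathrm f}g\le\sqrt{2\lf\log(4l_{\mathrm h})}\,\|g\|_1 .
\]
Each measurement appears only once in a Page matrix. Placing the noise $\pm\delta\operatorname{sign}(g)^\top$ in one row of $\widehat Y_{\mathrm f}$ therefore leaves $g$ unchanged and shifts one predicted entry by $\pm\delta\|g\|_1$. One of the two signs gives an error of at least $\delta\|g\|_1$.
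\end{proof}

For fixed $n$ and $m$ and experiments of polynomial length, this error grows at least like $\sqrt{\lf/\log\lf}$. The error of Algorithm~\ref{alg:main} remains bounded.

\subsection{Lengths of the past window and of the experiment}
\begin{proposition}\label{prop:len}
Let $n\ge2$. Then
\[
\mathcal R(T,\lp)\ge\frac\delta2\Big(1+2\sqrt{\lf/\lp}\Big)^{n-1}\qquad\text{and}\qquad\mathcal R(T,\lp)\ge\frac\delta7\Big(\frac{\lf^2}{T}\Big)^{1/3}.
\]
The first bound holds even if the plant is known to be a chain of $n$ integrators.
\end{proposition}

The proof is in Appendix~\ref{app:len}. For this chain, a window equal to the observability index $n$ gives an error of at least $3^{n-1}\delta/2$ once $\lf\ge n$. More generally, an error of at most $X\delta$ with $\log(2X)\le n-1$ requires $\lp\ge(n-1)^2\lf/\log^2(2X)$. So, when $\log(2\varepsilon/\delta)\le n-1$, the window in Theorem~\ref{thm:main}(i) is necessary up to logarithmic factors. The second bound shows that, for fixed $n\ge2$ and $m$, the growth $T_0\lesssim\lf^2$ cannot be improved.

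\section{Extensions}\label{sec:ext}
\subsection{Extensions to MIMO systems}\label{sec:mimo}
As in \cite{guo}, we treat the outputs separately. Each row of $C$ and $D$ defines a MISO system that satisfies Assumption~\ref{ass:sys}, and the experiment does not depend on the row. Running Algorithm~\ref{alg:main} for each output gives $\|\yf-\ypred_{\mathrm f}\|_\infty\le\varepsilon$ for every $p$. Together with \eqref{eq:T0}, this proves Theorem~\ref{thm:main}(i). By part (ii), a joint treatment of the outputs can gain at most a constant factor in the long-horizon minimax error.

\subsection{Robust control with input and output constraints}
Let $\mathcal U$ be a compact set of future inputs with $\|u_t\|\le1$, and let $\mathcal Y$ be a closed set of future outputs. Let $V(\uf,\yf)$ be a continuous cost that is $\ell$-Lipschitz in $\yf$ with respect to $\|\cdot\|_\infty$. For a margin $\mu\ge0$, define
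\[
\mathcal Y_\mu:=\{y:\ y+\Delta\in\mathcal Y\text{ whenever }\|\Delta\|_\infty\le\mu\}.
\]
Let $V^*(\mu)$ be the optimal cost under the constraints $\uf\in\mathcal U$ and $\yf\in\mathcal Y_\mu$ when the plant and its state are known exactly. We propose to solve
\begin{equation}\label{eq:ctrl}
\min_{\uf\in\mathcal U}\ V\big(\uf,\ypred_{\mathrm f}(\uf)\big)\qquad\text{s.t.}\quad\ypred_{\mathrm f}(\uf)\in\mathcal Y_\varepsilon .
\end{equation}
Since the predictor is affine and $\varepsilon$ does not depend on $\uf$, this problem is convex whenever $V$, $\mathcal U$ and $\mathcal Y$ are.

\begin{theorem}\label{thm:ctrl}
Let Assumptions~\ref{ass:sys} and~\ref{ass:noise} hold.
\begin{enumerate}
\item[(i)] With the experiment and the predictor of Section~\ref{sec:upper}, every feasible input of \eqref{eq:ctrl} gives $\yf\in\mathcal Y$. If $V^*(2\varepsilon)<\infty$, then \eqref{eq:ctrl} is feasible and the true cost of its solution is at most $V^*(2\varepsilon)+2\ell\varepsilon$.
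\item[(ii)] Let $\lf\ge\max\{n^2,m\}$ and $T\le(2mn\lf)^\nu$. Let $\varepsilon_0:=c_\nu\Phi\delta$, and let $y_{\mathrm{end}}$ be the first output at time $\lp+\lf$. Fix any experiment and any map from the data to an admissible $\uf$. There are a plant, recent data and noise for which the chosen input gives $y_{\mathrm{end}}\le0$, while another admissible input gives $y_{\mathrm{end}}=\varepsilon_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The first claim follows from $\|\yf-\ypred_{\mathrm f}\|_\infty\le\varepsilon$. Let $u^*$ attain $V^*(2\varepsilon)$. Its predicted output lies in $\mathcal Y_\varepsilon$, and its predicted cost is at most $V^*(2\varepsilon)+\ell\varepsilon$. The solution of \eqref{eq:ctrl} has no larger predicted cost, and its true cost exceeds the predicted one by at most $\ell\varepsilon$.

(ii) Use the plants $\pm G$ of Lemma~\ref{lem:hidden} with zero recent data. The same input is chosen for both, so $y_{\mathrm{end}}\le0$ for one of them. For either plant, admissible inputs reach every value of $y_{\mathrm{end}}$ in $[-\varepsilon_0,\varepsilon_0]$.
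\end{proof}

In the situation of (ii), the constraint $y_{\mathrm{end}}\ge\varepsilon_0/2$ is violated although it is feasible with margin $\varepsilon_0/2$. Likewise, the $1$-Lipschitz cost $|y_{\mathrm{end}}-\varepsilon_0|$ has a gap of at least $\varepsilon_0$. Hence both the margin and the additive term in (i) have the optimal order for long horizons. Part (i) applies to the square root of the quadratic cost of \cite{guo}, with $\ell=\sqrt{p\lf}$. We do not claim optimality for that particular cost.

\section{Conclusion}
For non-explosive linear systems of order at most $n$, with bounded inputs and bounded output noise, the best error of data-driven prediction from polynomially long experiments is of order $\Phi\delta$. This holds when the past window has at least $10n^2\lf$ samples and $\lf\ge\max\{n^2,m\}$. The same quantity governs the constraint margin in robust control. It does not depend on the conditioning of the plant, and for long horizons it cannot be reached by the standard Page-matrix predictor.

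The results concern worst-case orders. The constants in Theorem~\ref{thm:upper} are large and have not been optimized, and for a particular well-conditioned plant a data-dependent bound such as that of \cite{guo} may be much smaller. The logarithmic gap for short horizons and the smallest power of $n$ in the experiment length remain open.

\appendix
\subsection{Proof of Lemma~\ref{lem:ann}}\label{app:ann}
We first remove a single mode with a one-step filter. We then delay this filter, and finally multiply over the modes.

\emph{One mode, one step.} Let $k:=2n+1$ and $r:=n/(n+1)$, so that $(1+r)/(1-r)=k$. The function $(r-z)/(1-rz)$ has modulus one on the circle. Its Fej\'er mean
\[
\sigma(z)=r-(1-r^2)\sum_{j=1}^{k-1}(1-j/k)\,r^{j-1}z^j
\]
therefore satisfies $\|\sigma\|_{H^\infty}\le1$. We have $\sigma(0)=r>0$. Extending the sum to all $j\ge1$ adds only nonpositive terms to it, so
\[
\sigma(1)\le r-(1+r)+\frac{1+r}{k(1-r)}=0 .
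\]
Hence $\sigma(x)=0$ for some $x\in(0,1]$. Define
\[
\varphi(z):=1-\frac{\sigma(xz)}r=\frac k{n^2}\sum_{j=1}^{2n}(1-j/k)(rxz)^j .
\]
Then $\varphi(1)=1$ and $\|1-\varphi\|_{H^\infty}\le1+1/n$. The coefficients are nonnegative, so $\|\varphi\|_{H^\infty}=1$.

Write $z\varphi'(z)=(k/n^2)\,c(rxz)$, where $c(z):=\sum_{j=0}^kj(1-j/k)z^j$. The coefficients of $c$ are nonnegative and sum to at most $k^2/6$. Extended by zero, their second differences have absolute sum at most $4$. Thus $|c(e^{i\theta})|\le\min\{k^2/6,\pi^2/\theta^2\}$ for $|\theta|\le\pi$, and $\|c\|_{H^1}\le2k/\sqrt6\le k$. Integral means of a polynomial increase with the radius, so $\|\varphi'\|_{H^1}\le k^2/n^2\le9$.

\emph{One mode, $h$ steps.} Let $W(z):=h^{-2}\sum_{|j|<h}(h-|j|)z^j$. On the circle, $W=h^{-2}|S|^2$ with $S(z)=\sum_{j=0}^{h-1}z^j$. Hence $0\le W\le1$, $W(1)=1$, and $W$ has mean $1/h$. By the Cauchy--Schwarz inequality, the mean of $|W'|$ is at most $2h^{-2}\sqrt h\sqrt{h^3/3}\le2$. Put
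\[
P(z):=1-W(z)\varphi(z^{2h}).
\]
This is a real polynomial of degree at most $5nh-1$, with $P\equiv1\ (\mathrm{mod}\ z^h)$ and $P(1)=0$. On the circle, $P=(1-W)+W\cdot(1-\varphi(z^{2h}))$ is a convex combination, so $\|P\|_{H^\infty}\le1+1/n$.

The function $|\varphi'(e^{2ih\theta})|$ has Fourier coefficients only at multiples of $2h$. The mean of its product with $W$ is therefore $\|\varphi'\|_{H^1}/h$. Consequently,
\[
\|P'\|_{H^1}\le2\|\varphi\|_{H^\infty}+2h\cdot\frac{\|\varphi'\|_{H^1}}h\le20 .
\]

\emph{All modes.} Let $\mu_1,\dots,\mu_{n_x}$ be the eigenvalues of $A$, with multiplicity, and put $\alpha^\circ(z):=\prod_iP(\mu_iz)$. This polynomial is real, has degree at most $5n^2h$, and is congruent to $1$ modulo $z^h$. Since $|\mu_i|\le1$, each factor satisfies the two norm bounds proved for $P$. Hence $\|\alpha^\circ\|_{H^\infty}\le(1+1/n)^n\le3$ and $\|(\alpha^\circ)'\|_{H^1}\le60n$, so $\alpha^\circ\in\mathcal A_h$. Finally,
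\[
\alpha^\circ(z)(I-zA)^{-1}=\operatorname{adj}(I-zA)\prod_i\frac{P(\mu_iz)}{1-\mu_iz}.
\]
Each quotient is a polynomial of degree at most $5nh-2$, also when $\mu_i=0$. The adjugate has degree at most $n_x-1$. The total degree is less than $5n^2h$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:reset}}\label{app:reset}
Fix $b$ and $\tau$. Let $\xi_j$ be the state at the start of the block $s_jb$, and let $\zeta_j$ be the noiseless output at offset $\tau$ in this block. Then
\[
\xi_{j+1}=A^L\xi_j+\bar Bs_j,\qquad\zeta_j=CA^\tau\xi_j+\gamma s_j,
\]
where $\bar B=\sum_{i<L}A^{L-1-i}Bb_i$ and $\gamma=\gamma_{b,\tau}(G)$. Apply Lemma~\ref{lem:ann} to $A^L$ with $h=1$, and call the resulting polynomial $a^\circ$. Then
\[
q^\circ:=a^\circ\cdot\big(\gamma+zCA^\tau(I-zA^L)^{-1}\bar B\big)
\]
is a polynomial of degree at most $K_1$ with $q^\circ_0=\gamma$. The filter $a^\circ$ removes the contribution of $\xi_1$ after time $K_1$, so
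\begin{equation}\label{eq:oracle}
(a^\circ\zeta-q^\circ s)_j=0\qquad(K_1<j\le J).
\end{equation}

The noise $\hat\zeta-\zeta$ has Euclidean norm at most $\delta\sqrt J$, and a filter amplifies this norm by at most its $H^\infty$ norm. By \eqref{eq:oracle}, the optimal value of \eqref{eq:ls} is at most $(3\delta\sqrt J)^2$. For a minimizer $(\hat a,\hat q)$, the signal $\varrho:=\hat a\zeta-\hat qs$ thus has norm at most $6\delta\sqrt J$ on $K_1<j\le J$. Hence $a^\circ\varrho$ has norm at most $18\delta\sqrt J$ on $2K_1<j\le J$. On this last range, \eqref{eq:oracle} gives
\[
a^\circ\varrho=\psi s,\qquad\psi:=\hat aq^\circ-a^\circ\hat q .
\]
Note that $\deg\psi\le2K_1$ and $\psi_0=\gamma-\hat q_0$. The range covers exactly one period of $s$, so
\[
\sum_{j=2K_1+1}^J(\psi s)_j^2=(N+1)\sum_i\psi_i^2-\Big(\sum_i\psi_i\Big)^2\ge\frac{N+1}2\sum_i\psi_i^2 ,
\]
where we used $2K_1+1\le(N+1)/2$. Since $J\le\frac32(N+1)$, we conclude that $|\gamma-\hat q_0|\le18\sqrt3\,\delta\le32\delta$. \hfill$\square$

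\subsection{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}
\emph{Reduction to one input.} By \eqref{eq:hoef} and the Cauchy--Schwarz inequality, there is a sign vector $\sigma$ with
\[
|\sigma^\top\bar u_t|\le R:=\min\{\sqrt m,\sqrt{2\log(4T)}\}\qquad(t\le T).
\]
Put $d:=\sigma^\top/R$ and $x_t:=d\bar u_t\in[-1,1]$. Since $m\le\lf$, we have $\log(4T)\lesssim\nu\lambda$, and hence $\|d\|^2\ge c_\nu(1+m/\lambda)$. It suffices to find a stable scalar system $f$ of order at most $n$ with
\begin{equation}\label{eq:scalar}
\max_{t\le T}|(fx)_t|\le\delta,\qquad\sum_{k<\lf}|f_k|\ge c_\nu\delta\sqrt{n\min\{n,\lambda\}} .
\end{equation}
Then $G=fd$ has the required properties. If $n=1$ or $\lf<2^{16}$, then $n\le2^8$ and the constant $f=\delta$ satisfies \eqref{eq:scalar}. We now assume $n\ge2$ and $\lf\ge2^{16}$.

\emph{A random plant.} Let
\[
j^*:=\lfloor\log_2\lf\rfloor,\qquad S:=\min\{\lfloor n/2\rfloor,\lfloor j^*/4\rfloor\},\qquad q:=\lfloor n/(2S)\rfloor .
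\]
Then $S\gtrsim\min\{n,\lambda\}$ and $q\ge n/(4S)$. The time scales $\tau_j:=2^{j^*-j+1}$, $1\le j\le S$, lie in $[\lf^{3/4},\lf]$. With independent angles $\omega_{ji}$ and $\theta_{ji}$, uniform on $[0,2\pi)$, define
\[
f_k:=\sum_{j=1}^S\sum_{i=1}^q\frac1{\tau_j}e^{-(k+1)/\tau_j}\cos(\omega_{ji}k+\theta_{ji}),\qquad k\ge0 .
\]
This system is asymptotically stable and has order at most $2qS\le n$. Put $X:=\sum_{k<\lf}|f_k|$ and $Y:=\max_{t\le T}|(fx)_t|$.

\emph{The peak gain is large.} A sum $Z$ of $q$ cosines of independent uniform angles has $\E Z^2=q/2$ and $\E Z^4\le3(q/2)^2$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{q/6}$. Now let $\tau_j/2\le k<\tau_j$. The terms of $f_k$ from the other scales are centered and independent of those from scale $j$. By Jensen's inequality, $\E|f_k|\ge\sqrt{q/6}/(e\tau_j)$. These $S$ ranges of $k$ are disjoint and lie below $\lf$, so
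\[
\E X\ge\frac{S\sqrt{q/6}}{2e}\ge\frac{\sqrt{nS}}{27}.
\]

\emph{The measured outputs are small.} Fix $t$ and write $(fx)_t=\sum_{j,i}Z_{ji}$, with one term for each resonance. These terms are independent and symmetric. They satisfy
\[
|Z_{ji}|\le\sum_{k\ge0}\frac{e^{-(k+1)/\tau_j}}{\tau_j}\le1,\qquad
\E Z_{ji}^2=\frac12\sum_{k\ge0}\frac{e^{-2(k+1)/\tau_j}}{\tau_j^2}\,x_{t-k}^2\le\frac1{4\tau_j}.
\]
Since $n\le\lf^{1/2}$, the total variance is at most $n/(8\lf^{3/4})\le e^{-\mu}$, where $\mu:=\frac14\log\lf$. Symmetry and $|Z_{ji}|\le1$ imply
\[
\E e^{\pm\mu Z_{ji}}\le1+(\cosh\mu-1)\,\E Z_{ji}^2\le\exp\big(e^\mu\,\E Z_{ji}^2\big).
\]
Hence $\E e^{\pm\mu(fx)_t}\le e$. Summing over $t$ and both signs, Jensen's inequality yields
\[
\E Y\le\frac{1+\log(2T)}\mu\le13\nu ,
\]
where we used $T\le\lf^{3\nu}$ and $\lf\ge2^{16}$.

\emph{Conclusion.} With $\vartheta:=\sqrt{nS}/(351\nu)$, we have $\E(X-\vartheta Y)\ge0$. Since $X>0$ almost surely, some realization satisfies $X>0$ and $X\ge\vartheta Y$. Multiplying this realization by $\vartheta\delta/X$ gives \eqref{eq:scalar}. \hfill$\square$

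\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{app:short}
Let $G=\sum_{k=1}^nG_kz^k$, where the entries of the rows $G_k\in\{\pm1\}^{1\times m}$ are independent and uniform. This single-output plant has order at most $n$. Let the recent input be $u_{\lp+1-k}=G_k^\top/\sqrt m$ for $1\le k\le n$, and zero otherwise. If $\lp<n$, the inputs before time $1$ are absorbed into the initial state. The recent outputs are
\[
y_{\lp+1}=n\sqrt m,\qquad y_{\lp+1-j}=\frac1{\sqrt m}\sum_{k=1}^{n-j}G_kG_{k+j}^\top\quad(1\le j<n),
\]
and all earlier ones vanish.

For fixed $j\ge1$, the products of entries in this sum are independent uniform signs, because the pairs $\{k,k+j\}$ form disjoint paths. Thus each nonzero past output, and each historical output $(G\bar u)_t$, is a sum of independent signs whose squared weights add up to at most $n$. There are at most $T+n$ such sums. By Hoeffding's inequality, for some $G$ they are all bounded by $R:=\sqrt{2n\log(4T+4n)}$.

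For the plants $\pm(\delta/R)G$, driven by the same inputs, the noise can cancel all measurements. Their outputs at time $\lp+1$ are $\pm\delta n\sqrt m/R$, which proves the first claim. The second follows from $\Phi^2\le n(m+\lambda)\lesssim mn\log(2mn\lf)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:len}}\label{app:len}
The free responses of a chain of $n$ integrators are the polynomials in $t$ of degree less than $n$. Let $\mathsf T_{n-1}$ be the Chebyshev polynomial. The noise can cancel the responses $\pm\delta\,\mathsf T_{n-1}(2t/\lp-1)$ on $1\le t\le\lp$. At time $\lp+\lf$, their magnitude is
\[
\delta\,\mathsf T_{n-1}(1+2\lf/\lp)\ge\frac\delta2\Big(1+2\sqrt{\lf/\lp}\Big)^{n-1}.
\]
This classical example gives the first bound.

For the second bound, let $x_t$ be the first component of $\bar u_t$, put $\tau:=\lf$, and define
\[
Z_t(\omega):=\frac1\tau\sum_{k\ge0}e^{-(k+1)/\tau}e^{i\omega k}x_{t-k}.
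\]
The mean over $\omega$ of $\sum_{t\le T}|Z_t|^2$ is at most $T/(2\tau)$. Fix an $\omega$ at which the sum is at most this value, and let $a:=\max_{t\le T}|Z_t|$. Since $Z_0=0$ and $|Z_t|\le|Z_{t-1}|+1/\tau$, we have
\[
\sum_{t\le T}|Z_t|^2\ge\sum_{i\ge0}\max\{a-i/\tau,0\}^2\ge\frac{\tau a^3}3 .
\]
Hence $a\le a_0:=(3T/(2\tau^2))^{1/3}$.

The real and imaginary parts of $\tau^{-1}e^{-(k+1)/\tau}e^{i\omega k}$ are impulse responses of stable systems of order at most two. At least one of them has absolute sum at least $1/(2e)$ over $k<\lf$. After multiplication by $\delta/a_0$, that system is hidden. The argument for Theorem~\ref{thm:main}(ii) then gives
\[
\mathcal R(T,\lp)\ge\frac\delta{2ea_0}\ge\frac\delta7\Big(\frac{\lf^2}T\Big)^{1/3}.
\]
\hfill$\square$

\end{document}
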